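# Tighter Bounds for Secure and Private Function Computation with Two Transmitting Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes measure a remote source and send public messages to a fusion center, which computes a function losslessly under one secrecy, two privacy, and two storage constraints. Günlü (2022) gave inner and outer bounds on this rate region. We improve both, and show that each earlier bound can be off by an unbounded factor. Without any degradedness order between the fusion center and the eavesdropper, the new bounds meet or nearly meet in three cases. 1) For partially invertible functions they give the exact region if the recovered observation is independent of the remote source given the eavesdropper's measurement. 2) For invertible functions and all sources and channels they determine the least secrecy leakage $R_{\rm s}$, at every feasible pair of storage rates, within a factor $\log_2(4h_0/R_{\rm s})$, where $h_0$ is the Slepian–Wolf sum rate. 3) For all functions they determine all five rates within constant factors if the nodes' measurement channels have positive transition probabilities. These factors depend only on those two channels. The exact region in general remains open.

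## 1. Introduction

When a fusion center has to reproduce the observations of several nodes, the optimal storage rates are given by Slepian–Wolf (SW) coding [2]. For other functions, the optimal rate is known for one transmitting node [3]. For two nodes it is known in special cases, such as partially invertible functions and observations that are independent given the side information [4]. Linear codes can outperform random binning [5,6], and even the binary modulo-sum problem is still being studied [7].

An eavesdropper with side information makes it useful to code in two layers, the first of which describes what she already knows well [8,9]. Bounds for two senders, only one of whom is overheard at a time, appear in [10]. Tu and Lai [11] imposed secrecy and privacy constraints on function computation. Günlü, Bloch, and Schaefer [12] measured privacy with respect to a remote source and found the exact region for one node. The closest work to ours is [1, Theorem 1], which bounds the region for two nodes but does not quantify the distance between its bounds.

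We identify three losses in that theorem. Its decoder recovers the first layers before it uses the second layers. Its two codes are unrelated, so the messages cannot be aligned at the eavesdropper. Its outer bound is no stronger than the bound obtained by merging the two nodes.

Several of our tools are known. Joint decoding of binned descriptions goes back to [13], and the linear layer to [5,6]. Alignment at an eavesdropper is familiar from wiretap channels [14]. Auxiliary measurements are used in converse proofs in [15,16]. The main new argument turns a converse with auxiliary measurements into a code construction: each application supplies a description that leaks little and nearly halves the uncertainty left at the fusion center.

### 1.1. Models for Function Inputs and Outputs

We keep the lossless model of [1]. All alphabets are finite, the source and channels are memoryless, and the function acts letter by letter.

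### 1.2. Summary of Contributions

- For all functions, sources, and channels, Theorem 1 gives an inner bound that contains the inner bound of [1], and an outer bound that is contained in the outer bound of [1].
- For functions that are partially invertible with respect to $\tilde X_1$, the bounds differ only in the eavesdropper's two leakages, and by at most $I(\tilde X_1;X|Z)$. They give the exact region when this term is zero (Theorem 2).
- For invertible functions, they agree up to a logarithmic factor in the secrecy leakage, with no loss in storage and no assumption on the source or channels (Theorem 3).
- For all functions, they agree up to constant factors under a support and contraction condition. Measurement channels with positive transition probabilities satisfy this condition (Theorem 4).
- Examples show that both bounds of [1] can be off by unbounded factors, and that linear codes can halve the secrecy leakage even for the identity function.

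### 1.3. Organization

Section 2 defines the problem and Section 3 states the bounds. Section 4 treats special cases and examples. Section 5 proves Theorem 1, and Section 6 concludes.

### 1.4. Notation

Logarithms have base 2, $H_b$ is the binary entropy function, and $[a]^+=\max\{a,0\}$. For $j\in\{1,2\}$, the other node is $\bar\jmath=3-j$. We write $\tilde X=(\tilde X_1,\tilde X_2)$, and define the pairs $U,V,S,W,K$ in the same way. We often use that
$$I(A;B|C,D)\le I(A;B|D)\quad\text{if } A-(B,D)-C \text{ is a Markov chain.}\tag{1}$$

## 2. System Model

The tuples $(X_i,\tilde X_{1,i},\tilde X_{2,i},Y_i,Z_i)$ are i.i.d. with law $P_XP_{\tilde X_1|X}P_{\tilde X_2|X}P_{YZ|X}$. Node $j$ maps $\tilde X_j^n$ to a public index $W_j\in\mathcal W_j$. The fusion center estimates $F^n$ from $(W,Y^n)$, where $F_i=f(\tilde X_{1,i},\tilde X_{2,i},Y_i)$. The eavesdropper (Eve) observes $(W,Z^n)$.

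**Definition 1.** A tuple $(R_{\rm s},R_{{\rm w},1},R_{{\rm w},2},R_{\ell,\rm Dec},R_{\ell,\rm Eve})$ is *achievable* if for every $\delta>0$ some code of some length $n$ satisfies
$$\begin{aligned}
\Pr[\widehat{F^n}\ne F^n]&\le\delta &&\text{(reliability)}\\
I(\tilde X^n,Y^n;W|Z^n)&\le n(R_{\rm s}+\delta)&&\text{(secrecy)}\\
\log|\mathcal W_j|&\le n(R_{{\rm w},j}+\delta),\quad j=1,2&&\text{(storage)}\\
I(X^n;W|Y^n)&\le n(R_{\ell,\rm Dec}+\delta)&&\text{(privacy, decoder)}\\
I(X^n;W|Z^n)&\le n(R_{\ell,\rm Eve}+\delta)&&\text{(privacy, Eve).}
\end{aligned}$$
The closure of the set of achievable tuples is denoted by $\mathcal R$.

Our converse allows private randomness at the nodes, and our codes are deterministic.

## 3. Inner and Outer Bounds

### 3.1. The New Bounds

**Definition 2.** A *layered description* consists of finite random variables $(V_j,U_j)$, $j=1,2$, where $U_j$ is the output of a channel with input $\tilde X_j$, the two channels act independently, and $V_j$ is a function of $U_j$.

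A *linear layer* for it consists of functions $S_j=s_j(\tilde X_j,U_j)$ with values in a common finite field, together with rates $\rho_1,\rho_2$, such that one of the following holds:

- (a) $H(F|U,S_1+S_2,Y)=0$ and $\rho_1,\rho_2\ge H(S_1+S_2|U,Y)$;
- (b) $H(F|U,S,Y)=0$, $\rho_1\ge H(S_1|U,Y)$, and $\rho_2\ge H(S_2|S_1,U,Y)$.

The linear layer is *trivial* if $S$ is constant and $\rho_1=\rho_2=0$. This choice is allowed exactly when $H(F|U,Y)=0$.

**Theorem 1.** *We have $\mathcal R_{\rm in}\subseteq\mathcal R\subseteq\mathcal R_{\rm out}$ for the following two regions.*

*(Inner Bound): Choose a layered description, a linear layer, and rates $a_j,b_j\ge0$. Put $t_j(\emptyset)=a_j+b_j$, $t_j(V_j)=b_j$, and $t_j(U_j)=0$, and require*
$$t_1(K_1)+t_2(K_2)\ge I(U;\tilde X|K_1,K_2,Y)\quad\text{for all }K_j\in\{\emptyset,V_j,U_j\}.\tag{2}$$
*Let $\nu=I(U,S;\tilde X|X)$ and*
$$\lambda=I(V;\tilde X|Z)+b_1+b_2+\max\{\rho_1,\rho_2\}+\min\{\rho_1,\rho_2,H(S_1+S_2|V,Z)\}.$$
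*Then $\mathcal R_{\rm in}$ is the closed convex hull, over all such choices, of the tuples with*
$$\begin{aligned}
&R_{\rm s}\ge\lambda, &&R_{{\rm w},j}\ge a_j+b_j+\rho_j,\\
&R_{\ell,\rm Dec}\ge I(U;\tilde X|Y)+\rho_1+\rho_2-\nu,\quad &&R_{\ell,\rm Eve}\ge\lambda-\nu.
\end{aligned}\tag{3}$$

*(Outer Bound): $\mathcal R_{\rm out}$ consists of the tuples that satisfy (A), (B), and (C).*

*(A) There is a Markov chain $V_0-U_0-\tilde X-X-(Y,Z)$, with $V_0$ a function of $U_0$ and $H(F|U_0,Y)=0$, such that*
$$\begin{aligned}
&R_{\rm s}\ge I(V_0;\tilde X|Z)+I(U_0;\tilde X|V_0,Y), &&R_{{\rm w},1}+R_{{\rm w},2}\ge I(U_0;\tilde X|Y),\\
&R_{\ell,\rm Eve}\ge I(V_0;X|Z)+I(U_0;X|V_0,Y),\quad &&R_{\ell,\rm Dec}\ge I(U_0;X|Y).
\end{aligned}$$

*(B) There is a layered description such that, for $j=1,2$, we have $H(F|U_j,\tilde X_{\bar\jmath},Y)=0$ and*
$$R_{{\rm w},j}\ge I(U_j;\tilde X_j|\tilde X_{\bar\jmath},Y)\tag{4}$$
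$$R_{{\rm w},\bar\jmath}\ge I(F;\tilde X_{\bar\jmath}|Y)-I(U_j;\tilde X_{\bar\jmath}|Y)\tag{5}$$
$$R_{{\rm w},1}+R_{{\rm w},2}\ge I(F;\tilde X_{\bar\jmath}|Y)+I(U_j;\tilde X_j|\tilde X_{\bar\jmath},Y)\tag{6}$$
$$R_{\ell,\rm Dec}\ge I(U_j;X|\tilde X_{\bar\jmath},Y)+\max\{I(U_{\bar\jmath};X|\tilde X_j,Y),\ I(F;\tilde X_{\bar\jmath}|Y)-H(\tilde X_{\bar\jmath}|X)\}\tag{7}$$
$$R_{\ell,\rm Eve}\ge I(V_j;X|Z)+I(U_j;X|V_j,\tilde X_{\bar\jmath},Y)+d_j\tag{8}$$
$$R_{\rm s}\ge I(V_j;\tilde X_j|Z)+I(U_j;\tilde X_j|V_j,\tilde X_{\bar\jmath},Y)+d_j+H(F|X,\tilde X_j,Y)\tag{9}$$
*where $d_j=[I(F;\tilde X_{\bar\jmath}|Y)-I(V_j;\tilde X_{\bar\jmath}|Y)-R_{{\rm w},\bar\jmath}]^+$.*

*(C) Let $L=\min\{R_{\rm s},\,R_{\ell,\rm Eve}+H(\tilde X|X)\}$. For every finite channel $P_{C|\tilde X}$ there are finite channels $P_{T_1|\tilde X_1}$ and $P_{T_2|\tilde X_2}$, acting independently of it, such that $I(T_j;\tilde X_j|Z)\le L$ for $j=1,2$ and*
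$$\sum_{j=1}^2\min\{R_{{\rm w},j},\ L+I(T_j;Z)-I(T_j;C,Y)\}\ge H(F|C,Y).\tag{10}$$

Condition (A) is the one-node converse of [12] applied to the merged nodes. Condition (B) applies that converse to each node and couples the nodes, notably through $d_j$, which is leakage forced on node $j$ by a shortage of storage at the other node. Condition (C) says that, whatever extra measurement $C$ the fusion center receives, local descriptions of low leakage must account for the remaining uncertainty.

For a trivial linear layer, the Markov chains give $I(U;\tilde X|Y)-\nu=I(U;X|Y)$ and
$$I(V;\tilde X|Z)+I(U;\tilde X|V,Y)-\nu=I(V;X|Z)+I(U;X|V,Y).\tag{11}$$

### 3.2. Comparison with the Earlier Bounds

Apart from time sharing, the inner bound of [1, Theorem 1] uses a layered description with $H(F|U,Y)=0$. (Taking $V_j$ to be a function of $U_j$ loses nothing, since $U_j$ can be replaced by $(U_j,V_j)$.) With $\Delta=\min\{0,I(U;Z|V)-I(U;Y|V)\}$, its constraints are
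$$R_{\rm s}\ge I(U;\tilde X|Z)+\Delta,\qquad R_{\ell,\rm Eve}\ge I(U;X|Z)+\Delta,\qquad R_{\ell,\rm Dec}\ge I(U;X|Y),\tag{12}$$
$$R_{{\rm w},j}\ge I(V_j;\tilde X_j|V_{\bar\jmath},Y)+I(U_j;\tilde X_j|V_j,U_{\bar\jmath},Y),\tag{13}$$
$$R_{{\rm w},1}+R_{{\rm w},2}\ge I(V_1;\tilde X_1|Y)+I(V_2;\tilde X_2|V_1,Y)+I(U_1;\tilde X_1|V,Y)+I(U_2;\tilde X_2|U_1,V_2,Y).\tag{14}$$
Let $\mathcal G_{\rm in}$ be the closed convex hull of this region.

The outer bound $\mathcal G_{\rm out}$ of [1] requires only $H(F|U,Y)=0$ and the two chains $V_j-U_j-\tilde X_j-X-(\tilde X_{\bar\jmath},Y,Z)$. It keeps (12) and (14), and subtracts $I(V_1;V_2|\tilde X_j,Y)+I(U_1;U_2|\tilde X_j,V_j,Y)$ from (13). We take the union over all finite auxiliary alphabets.

**Lemma 1.** *We have $\mathcal G_{\rm in}\subseteq\mathcal R_{\rm in}$. Every nonnegative tuple that satisfies (A) lies in $\mathcal G_{\rm out}$, so $\mathcal R_{\rm out}\subseteq\mathcal G_{\rm out}$.*

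*Proof.* In the inner bound of [1], replace $V$ by $U$ if $\Delta=0$. By (1), this does not increase (13). Hence Eve's constraints in (12) may always be written as
$$R_{\rm s}\ge I(V;\tilde X|Z)+I(U;\tilde X|V,Y),\qquad R_{\ell,\rm Eve}\ge I(V;X|Z)+I(U;X|V,Y).\tag{15}$$
Consider the two polygons
$$\begin{aligned}
&\{a_j\ge I(V;\tilde X|V_{\bar\jmath},Y),\ a_1+a_2\ge I(V;\tilde X|Y)\},\\
&\{b_j\ge I(U;\tilde X|V,U_{\bar\jmath},Y),\ b_1+b_2\ge I(U;\tilde X|V,Y)\}.
\end{aligned}$$
In each, the individual bounds add up to at most the sum bound. Their Minkowski sum is therefore (13)–(14), and we may take $b_1+b_2=I(U;\tilde X|V,Y)$.

Now $I(U;\tilde X|K,Y)=I(V;\tilde X|K,Y)+I(U;\tilde X|V,K,Y)$. The $a_j$ with $K_j=\emptyset$ cover the first term, and the $b_j$ with $K_j\neq U_j$ cover the second. So (2) holds, and (11) gives the first inclusion.

For the second claim, regard $V_0$ and $U_0$ as elements of a cyclic group, and let $\Theta,\Theta'$ be independent uniform elements of it. Put
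$$V_1=V_0+\Theta,\quad V_2=\Theta,\quad U_1=(V_1,U_0+\Theta'),\quad U_2=(\Theta,\Theta').$$
Each $U_j$ is independent of the source and all measurements, so both chains hold. By the chain rule, the reduced bound (13) is at most $I(U_j;\tilde X_j|Y)=0$, and (14) is at most $I(U_0;\tilde X|Y)$. The pairs $V$ and $U$ are equivalent to $(V_0,\Theta)$ and $(U_0,\Theta,\Theta')$, so (A) implies (12). ∎

Hidden common randomness weakens the Berger–Tung outer bound in a similar way [15].

## 4. Rate Regions for Special Sets of Computed Functions and Measurement Channels

### 4.1. Partially Invertible Functions

Suppose $H(\tilde X_1|F,Y)=0$. Consider Markov chains $V_2-U_2-\tilde X_2-X-(\tilde X_1,Y,Z)$ in which $V_2$ is a function of $U_2$ and $H(F|U_2,\tilde X_1,Y)=0$. Let $\mathcal R^*$ be the set of tuples that satisfy, for some such chain and with $d=[H(\tilde X_1|V_2,Y)-R_{{\rm w},1}]^+$,
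$$\begin{aligned}
&R_{\rm s}\ge H(\tilde X_1|X)+I(V_2;\tilde X_2|Z)+I(U_2;\tilde X_2|V_2,\tilde X_1,Y)+d,\\
&R_{{\rm w},1}\ge H(\tilde X_1|U_2,Y),\qquad R_{{\rm w},2}\ge I(U_2;\tilde X_2|\tilde X_1,Y),\\
&R_{{\rm w},1}+R_{{\rm w},2}\ge H(\tilde X_1|Y)+I(U_2;\tilde X_2|\tilde X_1,Y),\\
&R_{\ell,\rm Dec}\ge I(\tilde X_1,U_2;X|Y),\\
&R_{\ell,\rm Eve}\ge I(V_2;X|Z)+I(U_2;X|V_2,\tilde X_1,Y)+d.
\end{aligned}$$

**Theorem 2.** *If $H(\tilde X_1|F,Y)=0$, then*
$$\mathcal R^*+I(\tilde X_1;X|Z)\,(1,0,0,0,1)\subseteq\mathcal R_{\rm in}\subseteq\mathcal R\subseteq\mathcal R_{\rm out}\subseteq\mathcal R^*.$$
*In particular, $\mathcal R=\mathcal R^*$ if $\tilde X_1-Z-X$ is a Markov chain.*

This chain holds, for example, when Eve knows the component of the source that node 1 measures. It places no restriction on $Y$. The three storage constraints alone are those of [4], and a constant $\tilde X_1$ gives the region of [12].

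*Proof.* We have $I(F;\tilde X_1|Y)=H(\tilde X_1|Y)$ and $H(F|X,\tilde X_2,Y)=H(\tilde X_1|X)$. Thus (B) with $j=2$ gives the last inclusion.

For the first inclusion, use a trivial linear layer, $V_1=U_1=\tilde X_1$, and
$$b_1=0,\qquad b_2=I(U_2;\tilde X_2|V_2,\tilde X_1,Y)+d,\qquad a_j=R_{{\rm w},j}-b_j.$$
The bound on $R_{{\rm w},2}$ gives $a_2\ge0$ if $d=0$, and the sum bound does so if $d>0$. The cases $K_2=V_2$ of (2) hold by the choice of $b_2$. The other nontrivial cases are the three storage constraints.

By (1), we have
$$I(V;\tilde X|Z)\le H(\tilde X_1|Z)+I(V_2;\tilde X_2|Z),\qquad I(V;X|Z)\le I(\tilde X_1;X|Z)+I(V_2;X|Z).$$
Since $H(\tilde X_1|Z)=H(\tilde X_1|X)+I(\tilde X_1;X|Z)$, the claim follows from (3) and (11). ∎

### 4.2. Invertible Functions

Suppose $H(\tilde X|F,Y)=0$, and let $h_0=H(\tilde X|Y)$.

**Theorem 3.** *Let $f$ be invertible, and let the source and channels be arbitrary. Take a tuple in $\mathcal R_{\rm out}$, with $L\le R_{\rm s}$ as in (C). Then*
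$$\big(R',\ R_{{\rm w},1},\ R_{{\rm w},2},\ R_{\ell,\rm Dec},\ R'-H(\tilde X|X)\big)\in\mathcal R_{\rm in}$$
*for $R'=h_0$, and for $R'=(k+1)L+2^{-k}h_0$ with any integer $k\ge0$. In particular, one may take $R'=0$ if $L=0$, and*
$$R'=L\log\frac{4h_0}{L}\qquad\text{if }0<L\le h_0 .$$

*Proof.* Write $R_j=R_{{\rm w},j}$. By (A), (4), and invertibility,
$$R_j\ge H(\tilde X_j|\tilde X_{\bar\jmath},Y),\qquad R_1+R_2\ge h_0,\qquad R_{\ell,\rm Dec}\ge I(\tilde X;X|Y).\tag{16}$$

**Step 1: Evaluating the inner bound.** Let $V_j$ be generated from $\tilde X_j$ by independent channels. Take $U_j=(V_j,\tilde X_j)$, a trivial linear layer, and $a_j=R_j-b_j$. Then $\nu=H(\tilde X|X)$, and the bound on $R_{\ell,\rm Dec}$ in (3) holds. Put
$$h=H(\tilde X|V,Y),\quad \alpha_j=H(\tilde X|V_j,\tilde X_{\bar\jmath},Y),\quad\gamma_j=H(\tilde X|V_j,Y),\quad r_j=\alpha_j+\gamma_{\bar\jmath}-h.$$
The chain rule gives $\alpha_1+\alpha_2\le h$, and (1) gives $\gamma_1+\gamma_2\le h_0+h$. Hence
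$$r_1+r_2\le h_0,\qquad r_j\le\gamma_{\bar\jmath}.\tag{17}$$

Given (16), condition (2) reduces to $b_1+b_2\ge h$ and $b_j\ge\beta_j:=\max\{\alpha_j,\gamma_j-R_{\bar\jmath}\}$. Also, $\beta_j\le R_j$ and $h\le R_1+R_2$. So we can choose $b_j\in[\beta_j,R_j]$ with $b_1+b_2=\max\{h,\beta_1+\beta_2\}$. Expanding $\beta_1+\beta_2$ into its four cases yields
$$\lambda\le\Phi(V)+\max\{0,\ r_1-R_1,\ r_2-R_2\},\qquad\Phi(V):=I(V;\tilde X|Z)+H(\tilde X|V,Y).\tag{18}$$
A constant $V$ gives $R'=h_0$.

**Step 2: Halving the uncertainty.** Start from a constant $V^{(0)}$. Given $V^{(i)}$, let $h_i=H(\tilde X|V^{(i)},Y)$ and apply (C) with $C=V^{(i)}$. The right side of (10) is $h_i$, so for some $j$,
$$\frac{h_i}{2}\le L+I(T_j;Z)-I(T_j;C,Y)=L-c_i+I(T_j;\tilde X|V^{(i)},Y),$$
where $c_i=I(T_j;\tilde X_j|Z)\le L$.

Form $V^{(i+1)}$ by appending $T_j$, generated with fresh randomness, to the component of node $j$. The last display and (1) give
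$$h_{i+1}\le h_i/2+L-c_i,\qquad I(V^{(i+1)};\tilde X|Z)\le I(V^{(i)};\tilde X|Z)+c_i.$$
Since $L-c_i\ge0$, we obtain $h_k\le2^{-k}h_0+\sum_{i<k}(L-c_i)$. Therefore
$$\Phi(V^{(k)})\le kL+2^{-k}h_0.$$

**Step 3: Meeting the storage rates.** If $r_j\le R_j$ for both $j$, we are done by (18). Otherwise assume by symmetry that $r_1>R_1$. Applying (C) with a constant $C$ gives a $T_2$ with
$$c:=I(T_2;\tilde X_2|Z)\le L,\qquad H(\tilde X|T_2,Y)\le R_1+L-c.$$
Append to $V_2^{(k)}$ the output of an erasure channel that reveals $T_2$ with probability $\tau$. This raises $\Phi$ by at most $c$, and $r_1$ is continuous in $\tau$.

If $r_1=R_1$ for some $\tau$, use that value. Otherwise use $\tau=1$, for which (17) gives $0<r_1-R_1\le L-c$. In both cases $r_1\ge R_1$, so $r_2\le h_0-R_1\le R_2$. Thus (18) gives $\lambda\le(k+1)L+2^{-k}h_0$.

For $L=0$, let $k\to\infty$. For $0<L\le h_0$, take $k=\lfloor\log(h_0/L)\rfloor$ and use $2^u\le1+u$ for $u\in[0,1]$. ∎

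### 4.3. Arbitrary Functions and Noisy Measurement Channels

Let $\eta\in[0,1]$ be the least number such that
$$I(U_j;\tilde X_{\bar\jmath}|V_j,Y)\le\eta\,I(U_j;X|V_j,Y)$$
for all layered descriptions and both $j$.

**Theorem 4.** *Suppose that $\eta<1$ and that the support of $P_{\tilde X_1\tilde X_2|Y=y}$ is a product set for every $y$. Then, for every $f$ and every tuple in $\mathcal R_{\rm out}$,*
$$\frac1{1-\eta}\big(2R_{\rm s},\ R_{{\rm w},1},\ R_{{\rm w},2},\ R_{\ell,\rm Dec},\ 2R_{\ell,\rm Eve}\big)\in\mathcal R_{\rm in}.$$

Both hypotheses hold with $\eta=0$ if $I(\tilde X_1;\tilde X_2|Y)=0$. They also hold, for every $P_X$ and $P_{YZ|X}$, if both $P_{\tilde X_j|X}$ have positive entries. Indeed, $P_{\tilde X_j|X}$ is then a degraded version of an erasure channel with erasure probability $e_j=\sum_{\tilde x}\min_xP_{\tilde X_j|X}(\tilde x|x)>0$. Hence $1-\eta\ge\min\{e_1,e_2\}$.

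*Proof.* Take the layered description from (B). If $(\tilde x_1,\tilde x_2)$ and $(\tilde x_1',\tilde x_2')$ are both possible given $(u_1,u_2,y)$, then so is $(\tilde x_1,\tilde x_2')$. The two zero-entropy conditions in (B) give
$$f(\tilde x_1,\tilde x_2,y)=f(\tilde x_1,\tilde x_2',y)=f(\tilde x_1',\tilde x_2',y).$$
So $H(F|U,Y)=0$, and a trivial linear layer is allowed.

Choose $a_j=I(V_j;\tilde X_j|Y)$ and $b_j=I(U_j;\tilde X_j|V_j,Y)$, which satisfy (2) by (1). We have $\nu=\sum_jI(U_j;\tilde X_j|X)$. Using (1) again, $\mathcal R_{\rm in}$ contains the tuple with storage rates $I(U_j;\tilde X_j|Y)$, decoder leakage $\sum_jI(U_j;X|Y)$, and leakages to Eve
$$\sum_j\big[I(V_j;\Xi_j|Z)+I(U_j;\Xi_j|V_j,Y)\big].$$
Here $\Xi_j=\tilde X_j$ for secrecy and $\Xi_j=X$ for privacy. For either choice,
$$I(U_j;\Xi_j|V_j,\tilde X_{\bar\jmath},Y)=I(U_j;\Xi_j|V_j,Y)-I(U_j;\tilde X_{\bar\jmath}|V_j,Y)\ge(1-\eta)I(U_j;\Xi_j|V_j,Y),$$
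because $I(U_j;X|V_j,Y)\le I(U_j;\tilde X_j|V_j,Y)$. The same holds with $V_j$ omitted. Comparison with (4) and (7)–(9) completes the proof. ∎

### 4.4. Lossless Rate Region Examples

In these examples $X=\tilde X$, and $f$ is the identity function of $\tilde X$ unless stated otherwise.

**Example 1 (unbounded loss of $\mathcal G_{\rm in}$).** Let $\tilde X_1,\tilde X_2$ be uniform bits that differ with probability $1/4$. Let $Z=\tilde X_1$, and let $Y$ be $\tilde X_2$ erased with probability $\epsilon>0$.

Theorem 2 gives the exact region. With $U_2=\tilde X_2$ and a constant $V_2$, it shows that $R_{\rm s}=\epsilon$ is achievable at $(R_{{\rm w},1},R_{{\rm w},2})=(H_b(1/4),\epsilon)$.

In contrast, (13), (15), and (1) imply
$$R_{{\rm w},1}\ge H_b(1/4)+\epsilon I(V_1;\tilde X_2|V_2),\qquad R_{\rm s}\ge I(V_2;\tilde X_2|\tilde X_1)+H(\tilde X_1|V_1,\tilde X_2).$$
At $R_{{\rm w},1}=H_b(1/4)$ we need $I(V_1;\tilde X_2|V_2)=0$. Then either $V_2$ determines $\tilde X_2$, or the two rows of $P_{V_1|\tilde X_2}$ coincide. In the latter case $V_1$ is independent of $\tilde X_1$, because the matrix $P_{\tilde X_1|\tilde X_2}$ is invertible. Either way, $R_{\rm s}\ge H_b(1/4)$.

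By the support lemma [18], the three information terms range over a compact set, so this conclusion extends to the closed convex hull. Thus $\mathcal G_{\rm in}$ requires more than $0.81$ bits of leakage where $\epsilon$ bits suffice.

**Example 2 (alignment at Eve).** Let $\tilde X$ be uniform on $\mathbb F_2^2$ and put $\Sigma=\tilde X_1+\tilde X_2$. Let $Y$ be $\tilde X$ erased with probability $p$, and let $Z$ be $\Sigma$ erased with probability $e$, where $0\le e<p<1$. Then $\mathcal R$ is given by
$$R_{{\rm w},1},R_{{\rm w},2}\ge p,\qquad R_{\ell,\rm Dec}\ge2p,\qquad R_{\rm s},R_{\ell,\rm Eve}\ge p+e.$$

For achievability, take a constant $U$ and a linear layer of type (b) with $S_j=\tilde X_j$ and $\rho_j=p$. For the converse, use (16). By (A), both leakages to Eve are at least
$$\Phi(V_0)=2p-(p-e)I(V_0;\Sigma)+(1-p)I(V_0;\tilde X|\Sigma)\ge p+e.$$

The linear layer is needed. For a layered description, $I(V;\tilde X|\Sigma)\ge\max_jI(V_j;\tilde X_j)\ge I(V;\tilde X)/2$. Hence $I(V;\tilde X|\Sigma)\ge I(V;\Sigma)$, and a trivial linear layer gives $\lambda\ge\Phi(V)\ge\min\{2p,1+e\}$.

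For $e=0$ and $p\le1/2$, this is twice the optimum. Here $\eta=0$, so the factor 2 in Theorem 4 cannot be reduced with trivial linear layers.

**Example 3 (unbounded loss of $\mathcal G_{\rm out}$).** Let $\tilde X$ be uniform on $\mathbb F_3^2$, with $Y=\tilde X_1+\tilde X_2$ and $Z=\tilde X_1-\tilde X_2$. Choosing $V_j=U_j=\tilde X_j+\Theta$, with $\Theta$ uniform, shows that $\mathcal G_{\rm out}$ permits $R_{\rm s}=0$. However, each $\tilde X_j$ is independent of $Y$ and also of $Z$. So (10) with a constant $C$ gives $R_{\rm s}\ge\frac12\log3$.

Similarly, let $\tilde X$ be uniform on $\mathbb F_2^2$, with constant $Y,Z$ and $F=\tilde X_1+\tilde X_2$. The same choice of auxiliaries shows that $\mathcal G_{\rm out}$ permits zero storage at both nodes, whereas (4) requires one bit from each. Both choices respect the cardinality limits in [1].

**Remark 1.** In [1, Lemma 2], the variable $Q$ must be read as a time-sharing variable. If it could depend on $\tilde X$, then $Q=\mathbb 1\{Z=0\}$ in the ternary example would give $R_{\rm s}=2/3<\frac12\log3$.

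## 5. Proof of Theorem 1

### 5.1. Inner Bound

We use the strong functional representation lemma [17]. For finite $(A,B)$, it provides an $\Omega$ independent of $A$ such that $B$ is a function of $(A,\Omega)$ and
$$H(B|\Omega)\le I(A;B)+\log(I(A;B)+1)+4.$$
We may take $\Omega$ finite by identifying it with the map it induces.

**Descriptions:** Fix a length $m$. Apply the lemma to generate $V_j^m$ from $\tilde X_j^m$. Then apply it again, independently for each value of $V_j^m$, to generate $U_j^m$. Let $\Omega_j$ collect the randomness used, with $\Omega_1$, $\Omega_2$, and the source variables mutually independent, and put $\Omega=(\Omega_1,\Omega_2)$.

The generated sequences have the intended i.i.d. law. By Jensen's inequality, for $K_j\in\{\emptyset,V_j,U_j\}$,
$$I(\Omega_j;\tilde X_j^m|K_j^m)=H(K_j^m|\Omega_j)-mI(K_j;\tilde X_j)=O(\log m).$$
For $E\in\{Y,Z\}$, it follows that
$$H(K^m|E^m,\Omega)\overset{(a)}=I(K^m,\Omega;\tilde X^m|E^m)\overset{(b)}=mI(K;\tilde X|E)+O(\log m).\tag{19}$$
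Step $(a)$ holds because $\Omega$ is independent of the source variables and $(\tilde X^m,\Omega)$ determines $K^m$. For $(b)$, the two pairs $(K_j^m,\Omega_j)$ are generated independently from their own inputs, so
$$I(\Omega;\tilde X^m|K^m,E^m)\le\sum_jI(\Omega_j;\tilde X_j^m|K_j^m).$$

**Public Messages:** Fix $\epsilon>0$, and take $m$ so large that the error terms in (19) are below $m\epsilon/4$. Use $N$ independent blocks and put $n=Nm$. For now, let $\Omega^N$ be public. Node $j$ sends:

1. a random bin index of $V_j^n$, of rate $a_j+\epsilon$;
2. an independent random bin index of $U_j^n$, of rate $b_j+\epsilon$;
3. the syndrome $G_jS_j^n$, of rate $\rho_j+\epsilon$, where $G_1$ and $G_2$ consist of the first rows of one uniformly random matrix.

**Reliability:** The decoder looks for a unique $(u_1^n,u_2^n)$ that has the four received bin indices and is jointly typical with $(Y^n,\Omega^N)$ as a sequence of $N$ blocks.

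For a wrong candidate, let $K_j$ be the last of $\emptyset,V_j,U_j$ on which it agrees with the truth. The candidate has the received indices with probability at most $2^{-n(t_1(K_1)+t_2(K_2)+\epsilon)}$. By (19), with a small enough typicality parameter, there are at most $2^{n(I(U;\tilde X|K,Y)+3\epsilon/4)}$ typical candidates of this kind. So (2) makes the error probability vanish as $N\to\infty$.

A uniformly random matrix is a universal hash. It therefore allows an i.i.d. sequence to be decoded at any rate above its conditional entropy. In case (a), the decoder adds the common parts of the syndromes and recovers $S_1^n+S_2^n$. In case (b), it recovers $S_1^n$ and then $S_2^n$. In both cases it obtains $F^n$.

Given $X$, the variables $(U_1,S_1)$, $(U_2,S_2)$, and $Y$ are independent. Both cases thus imply $\rho_j\ge H(S_j|U,X)$, so $S^n$ can also be decoded from $(W,U^n,X^n)$. Fix bins and a matrix for which all of these error probabilities vanish.

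**Secrecy Leakage:** The index pair $W$ is a function of $(\tilde X^n,\Omega^N)$, so the secrecy leakage is $H(W|Z^n,\Omega^N)$. Suppose $\rho_1\ge\rho_2$; the other case is symmetric. The two syndromes are determined by $G_1S_1^n$ and $G_2(S_1^n+S_2^n)$. Hence
$$\begin{aligned}
H(W|Z^n,\Omega^N)&\le H(V^n|Z^n,\Omega^N)+n(b_1+b_2+\rho_1+O(\epsilon))+H(G_2(S_1^n+S_2^n)|V^n,Z^n)\\
&\le n(\lambda+O(\epsilon)).
\end{aligned}$$

**Privacy Leakages:** The bin indices are functions of $U^n$, so (19) gives
$$H(W|Y^n,\Omega^N)\le n(I(U;\tilde X|Y)+\rho_1+\rho_2+O(\epsilon)).$$
Moreover,
$$H(W|X^n,\Omega^N)\overset{(a)}\ge H(U^n,S^n|X^n,Y^n,\Omega^N)-o(n)\overset{(b)}\ge n\nu-o(n).$$
Here $(a)$ is Fano's inequality. Step $(b)$ holds because the entropy equals $I(U^n,S^n,\Omega^N;\tilde X^n|X^n,Y^n)$. Since $I(X^n;W|E^n,\Omega^N)=H(W|E^n,\Omega^N)-H(W|X^n,\Omega^N)$, both privacy bounds in (3) follow.

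**Removing the Public Randomness:** Each value of $\Omega^N$ defines a deterministic code, and the quantities above are averages over these codes. Let $P_{\rm e}$ be the average error probability, and discard the codes whose error exceeds $\sqrt{P_{\rm e}}$. This raises the three average leakages by a factor of at most $(1-\sqrt{P_{\rm e}})^{-1}$.

By Carathéodory's theorem, the new average is a convex combination of the leakage triples of four remaining codes. Use these codes on $\lceil1/\epsilon\rceil$ consecutive blocks, in approximately those proportions. Leakages add over independent blocks, rounding costs $O(\epsilon)$ per letter, and the error is at most $\lceil1/\epsilon\rceil\sqrt{P_{\rm e}}$.

Let $N\to\infty$ and then $\epsilon\to0$. The construction works for all large $m$ and $N$, so time sharing gives the convex hull. ∎

### 5.2. Outer Bound

Fix a code as in Definition 1 with $\delta\le1/2$. Put $\phi=H_b(\delta)+\delta\log|\mathcal F|$, where $\mathcal F$ is the range of $f$. By Fano's inequality, and because $W_{\bar\jmath}$ is generated from $\tilde X_{\bar\jmath}^n$,
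$$H(F_i|W_j,\tilde X_{\bar\jmath}^n,Y^n)\le H(F_i|W,Y^n)\le\phi.\tag{20}$$
Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Source variables without a time index are evaluated at time $Q$. The next lemma collects standard steps; compare [9,12].

**Lemma 2.** *Let $(B_i,X_i,D_i,Z_i)$ be i.i.d. and let $M-B^n-(X^n,D^n,Z^n)$ be a Markov chain. Put $V^D=(M,Q,Z^{Q-1},D_{Q+1}^n)$ and $U^D=(V^D,X^{Q-1},D^{Q-1})$. Then $U^D-B-(X,D,Z)$ is a Markov chain, and*
$$I(M;D^n)-I(M;Z^n)=n[I(V^D;D)-I(V^D;Z)],\tag{21}$$
$$I(M;B^n|Z^n)\ge nI(V^D;B|Z),\tag{22}$$
$$I(M;\Xi^n|D^n)\ge nI(U^D;\Xi|D).\tag{23}$$
*Inequality (23) holds for $\Xi=B$, and also for $\Xi=X$ if $B-X-(D,Z)$.*

*Proof.* The Markov chain follows from independence across time. For (21), sum over $i$ the identity
$$I(M;Z^{i-1},D_i^n)-I(M;Z^i,D_{i+1}^n)=I(M,Z^{i-1},D_{i+1}^n;D_i)-I(M,Z^{i-1},D_{i+1}^n;Z_i).$$
For (22), expand backwards in time:
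$$I(M;B^n|Z^n)=I(M;B^n,D^n|Z^n)=\sum_iI(M,Z^{i-1},Z_{i+1}^n,B_{i+1}^n,D_{i+1}^n;B_i,D_i|Z_i).$$
For (23), expand forwards:
$$I(M;\Xi^n|D^n)=I(M;\Xi^n,X^n,Z^n|D^n)=\sum_iI(M,\Xi^{i-1},X^{i-1},Z^{i-1},D^{i-1},D_{i+1}^n;\Xi_i,X_i,Z_i|D_i).$$
Dropping variables from each summand gives the two inequalities. ∎

For the same choices of $\Xi$, and for any function $V'$ of $U^D$, the Markov chains give
$$\begin{aligned}
&I(M;\Xi^n|Z^n)=I(M;\Xi^n|D^n)+I(M;D^n)-I(M;Z^n),\\
&I(U^D;\Xi|D)+I(V';D)-I(V';Z)=I(V';\Xi|Z)+I(U^D;\Xi|V',D).
\end{aligned}\tag{24}$$

We first prove (A)–(C) up to terms that vanish with $\delta$.

**Condition (A):** Apply Lemma 2 with $(M,B,D)=(W,\tilde X,Y)$, and set $(V_0,U_0)=(V^D,U^D)$. The four inequalities follow from (21), (23), and (24). By (20), $H(F|U_0,Y)\le\phi$.

**Condition (B), Storage Rates:** We treat $j=2$; the case $j=1$ is symmetric. Apply Lemma 2 with $M=W_2$, $B=\tilde X_2$, and $D=(\tilde X_1,Y)$, and set $U_2=U^D$. Then (20) gives $H(F|U_2,\tilde X_1,Y)\le\phi$, and (23) gives (4).

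Let $\mu=I(W_2;\tilde X_1^n|Y^n)/n$. Since $U_2$ contains $D_i$ for all $i\ne Q$, the chain rule gives $\mu\le I(U_2;\tilde X_1|Y)$. By (20),
$$I(W;\tilde X_1^n|Y^n)\ge nI(F;\tilde X_1|Y)-n\phi.\tag{25}$$
The left side is at most $n\mu+\log|\mathcal W_1|$. Hence
$$\mu\ge I(F;\tilde X_1|Y)-R_{{\rm w},1}-\delta-\phi,\tag{26}$$
which proves (5). Inequality (6) follows from (23), (25), and
$$\log(|\mathcal W_1||\mathcal W_2|)\ge I(W;\tilde X_1^n|Y^n)+I(W_2;\tilde X_2^n|D^n).$$

**Condition (B), Privacy Leakage to Decoder:** Given $X^n$, the variables $(W_1,\tilde X_1^n)$, $(W_2,\tilde X_2^n)$, and $Y^n$ are independent. By (1),
$$\begin{aligned}
I(W;X^n|Y^n)&=I(W_1;X^n|Y^n)+I(W_2;X^n|W_1,Y^n)\\
&\ge I(W_1;X^n|\tilde X_2^n,Y^n)+I(W_2;X^n|D^n).
\end{aligned}$$
We also have
$$\begin{aligned}
I(W;X^n|Y^n)&\ge I(W;X^n,\tilde X_1^n|Y^n)-nH(\tilde X_1|X)\\
&\ge I(W;\tilde X_1^n|Y^n)+I(W_2;X^n|D^n)-nH(\tilde X_1|X).
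\end{aligned}$$
Together with (23) for both nodes and (25), these give (7).

**Condition (B), Leakages to Eve:** We choose $V_2$ from two candidates. They are $V^D$ and its function $V^Y=(W_2,Q,Z^{Q-1},Y_{Q+1}^n)$.

Let $\theta=[I(W_2;D^n)-I(W_2;Z^n)]/n$. Apply (21) first to $D$ and then to $Y$, using $I(W_2;D^n)=I(W_2;Y^n)+n\mu$. This gives
$$\theta=I(V^D;D)-I(V^D;Z)=I(V^Y;D)-I(V^Y;Z)+\mu-I(V^Y;\tilde X_1|Y).$$
If $I(V^D;\tilde X_1|Y)\ge\mu$, set $V_2=V^D$. Otherwise $I(V^Y;\tilde X_1|Y)<\mu$ as well, and we set $V_2=V^Y$. In both cases,
$$\theta=I(V_2;D)-I(V_2;Z)+[\mu-I(V_2;\tilde X_1|Y)]^+.$$
Now (23), (24), and (26) give, for $\Xi\in\{X,\tilde X_2\}$,
$$\tfrac1nI(W_2;\Xi^n|Z^n)\ge I(V_2;\Xi|Z)+I(U_2;\Xi|V_2,D)+d_2-\delta-\phi.$$
The case $\Xi=X$ proves (8). The case $\Xi=\tilde X_2$ proves (9) after we add the remaining part of the secrecy leakage,
$$I(W_1;\tilde X^n|W_2,Z^n)\overset{(a)}\ge I(W_1;\tilde X_1^n|X^n,\tilde X_2^n,Y^n)\overset{(b)}\ge nH(F|X,\tilde X_2,Y)-n\phi.$$
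Here $(a)$ uses $H(W_1|W_2,Z^n)\ge H(W_1|X^n)=H(W_1|X^n,\tilde X_2^n,Y^n)$, and $(b)$ uses (20).

**Condition (C):** Since $I(W;\tilde X^n|Z^n)\le I(W;X^n|Z^n)+nH(\tilde X|X)$, we have $I(W_j;\tilde X_j^n|Z^n)\le n(L+\delta)$.

Generate $C^n$ from $\tilde X^n$ through the given channel, independently of the nodes' randomness. Apply Lemma 2 with $M=W_j$, $B=\tilde X_j$, and $D=(C,Y)$, and set $T_j=V^D$. By (22), $I(T_j;\tilde X_j|Z)\le L+\delta$. By (21) and (24),
$$\tfrac1nI(W_j;\tilde X_j^n|D^n)\le\min\{R_{{\rm w},j},\ L+I(T_j;Z)-I(T_j;D)\}+\delta.$$
Finally, (20) and (1) give
$$nH(F|D)-n\phi\le I(W;\tilde X^n|D^n)\le\sum_jI(W_j;\tilde X_j^n|D^n),$$
which proves (10).

**Cardinality Bounds and the Limit:** No information term in (B) or (C) involves auxiliaries of both nodes. We may therefore keep their marginal channels and let these act independently.

Each term in (A)–(C) is a constant plus a linear combination of averages of continuous functions of the posterior law of $\tilde X$ or $\tilde X_j$ given one auxiliary. Apply the support lemma [18, Lemma 15.4] to each $V_j$ and then to $U_j$ for each value of $V_j$, for $j=0,1,2$. Apply it also to each $T_j$. This preserves all terms and bounds the alphabets independently of $n$ and $\delta$.

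Let $\delta\to0$ along a subsequence on which the auxiliary channels converge. For (C), do so separately for each $P_{C|\tilde X}$. By continuity, (A)–(C) hold exactly. ∎

## 6. Conclusion

We tightened both bounds of [1, Theorem 1]. The new bounds are exact for functions that are partially invertible with respect to $\tilde X_1$ when $\tilde X_1-Z-X$ is a Markov chain. They are within a logarithmic factor in secrecy leakage for all invertible functions, and within constant factors for all functions when the nodes' measurement channels have positive transition probabilities.

We do not determine the region in general, and we do not know whether the logarithm in Theorem 3 can be replaced by a constant. By Example 2, such a constant must be at least 2 if the linear layer is trivial.
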